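\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Airy}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\rC}{\mathrm C}
\newcommand{\rd}{\mathrm d}
\newcommand{\ri}{\mathrm i}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}

\title{On the two-time distribution of the top $K$ lines of the\\ parabolic Airy line ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of disjoint paths from one point in the directed landscape form, at each time, a rescaled parabolic Airy line ensemble. Its top line is the narrow wedge KPZ fixed point. At equal times the extended Airy kernel describes all the lines, whereas the multi-time formulas of Johansson, Johansson--Rahman and Liu describe only the top one. For every $K$, we compute the joint law of the top $K$ lines at two space-time points with different times. It is the image, under an explicit piecewise linear map, of a density on a cone of dimension $2K^2+2K$. The density is a convergent series of contour integrals of explicit determinants. We also obtain an exact formula for inhomogeneous exponential last passage percolation, and we solve an analogue of Horn's problem for three points of the directed landscape at distinct times.
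\end{abstract}

\section{Introduction}

The parabolic Airy line ensemble is a sequence of random curves $\Airy_1>\Airy_2>\cdots$ whose first member is the parabolic Airy process \cite{PS02,CH14}. Its law is determined by the extended Airy kernel $K_{\mathrm{Ai}}^{\mathrm{ext}}$. For $\alpha_1<\cdots<\alpha_m$ and $z_l\in[0,1]$,
\begin{equation}\label{eq:equal}
\mathbb E\Big[\prod_{l=1}^m z_l^{\#\{i:\ \Airy_i(\alpha_l)>\beta_l\}}\Big]
=\det\big(\mathrm I-\chi^{1/2}K_{\mathrm{Ai}}^{\mathrm{ext}}\chi^{1/2}\big),
\qquad \chi(\alpha_l,x)=(1-z_l)\mathbf 1_{x>\beta_l+\alpha_l^2}.
\end{equation}

The directed landscape \cite{DOV22} gives this ensemble a time evolution. For $\tau<\tau'$, let $\mathcal L_l(\alpha,\tau;\alpha',\tau')$ be the largest total weight of $l$ paths from $(\alpha,\tau)$ to $(\alpha',\tau')$ that meet only at their endpoints. Set $\mathcal L_0=0$ and
\begin{equation}
\Airy_i(\alpha,\tau;\alpha',\tau')=\mathcal L_i(\alpha,\tau;\alpha',\tau')-\mathcal L_{i-1}(\alpha,\tau;\alpha',\tau').
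\end{equation}
Dauvergne and Zhang \cite{DZ} proved that the curves $\Airy_i(0,0;\cdot,\tau)$ form a rescaled parabolic Airy line ensemble for each $\tau>0$. See \cite{DS26} for recent structural results on these weights. The top line $\Airy_1(0,0;\alpha,\tau)$ is the KPZ fixed point \cite{MQR21} started from a narrow wedge.

The two-time law of the top line was found by Johansson \cite{Joh17,Joh19}, and its multi-time law by Johansson and Rahman \cite{JR21} and by Liu \cite{Liu22}. Other initial conditions are treated in \cite{Liu22,Rah25,LL25}. Liu and Ortiz \cite{LO25} showed by direct computation that, at equal times, Liu's formula becomes the case $z_1=\cdots=z_m=0$ of \eqref{eq:equal}. Their result raises the question that motivates this paper. The equal-time determinant describes every line, so is there a formula for the lower lines at different times? We are not aware of one in the literature, even for the second line.

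Neither of the two standard methods applies. In last passage percolation the lines are the parts of an RSK shape. These shapes form a Schur process along a down-right path \cite{OR03,BO06}, but two points at different times do not lie on such a path. The top line formulas rest instead on a determinantal transition probability for the top line alone, and we know of no analogue for several lines.

\bigskip

We answer the question for two space-time points. Fix $0<\tau_1<\tau_2$ and $\alpha_1,\alpha_2\in\R$, and write
\begin{equation}\label{eq:triple}
\mu_i=\Airy_i(0,0;\alpha_1,\tau_1),\qquad
\nu_i=\Airy_i(\alpha_1,\tau_1;\alpha_2,\tau_2),\qquad
\lambda_i=\Airy_i(0,0;\alpha_2,\tau_2).
\end{equation}
Throughout, $K\ge1$ is an integer and $k=K-1$. For $x,y\in\R^K$ and a $K\times K$ matrix $W$, put
\begin{equation}\label{eq:sums}
x_i^j=x_i+\sum_{l\le j}W_{il},\qquad y_j^i=y_j+\sum_{l\le i}W_{lj},\qquad
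h_{ij}=x_i^j+y_j^{i-1}=x_i^{j-1}+y_j^i .
\end{equation}
We call $W$ \emph{admissible} for $(x,y)$ if its entries are nonnegative and
\begin{equation}\label{eq:adm}
(\mathrm X_{ij}):\ x_{i+1}^j\le x_i^{j-1}\quad(i<K,\ j\le K),\qquad
(\mathrm Y_{ij}):\ y_{j+1}^i\le y_j^{i-1}\quad(i\le K,\ j<K).
\end{equation}
These inequalities say that $h_{ij}$ is weakly decreasing in each index. They force $x$ and $y$ to be weakly decreasing. Let $\cC_K$ be the cone of all $(x,y,W,W')$ such that both $W$ and $W'$ are admissible for $(x,y)$.

Let $I,J\subset\{1,\ldots,K\}$ have the same size. Denote by $W[I\to J]$ the largest total weight of disjoint lattice paths, with steps $(-1,0)$ and $(0,1)$, from the cells $(i,1)$, $i\in I$, to the cells $(1,j)$, $j\in J$. It is $0$ for empty sets. Define $\Lambda=(\Lambda_1,\ldots,\Lambda_K):\cC_K\to\R^K$ by
\begin{equation}\label{eq:Lambda}
\Lambda_1+\cdots+\Lambda_l=\sum_{i\le l}(x_i+y_i)
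+\max_{\substack{I,J\subset\{1,\ldots,l\}\\ |I|=|J|}}\big(W[I\to J]+W'[I^c\to J^c]\big),
\end{equation}
where complements are taken in $\{1,\ldots,l\}$.

\begin{thm}\label{thm:main}
Let $p_K$ be the series in Definition \ref{def:p}. It is an entire function, and its restriction to $\cC_K$ is a probability density. For every Borel set $E\subset\R^{3K}$,
\begin{equation}\label{eq:main}
\mathbb P\big(((\mu_i)_{i\le K},(\nu_i)_{i\le K},(\lambda_i)_{i\le K})\in E\big)
=\int_{\cC_K}\mathbf 1_{(x,y,\Lambda)\in E}\ p_K(x,y,W,W')\,\rd x\,\rd y\,\rd W\,\rd W' .
\end{equation}
\end{thm}

For example, $\mathbb P(\mu_i\le\beta_1,\ \lambda_j\le\beta_2)$ is the integral of $p_{\max(i,j)}$ over $\{x_i\le\beta_1,\ \Lambda_j\le\beta_2\}$. The theorem concerns two times and one point at each time. We do not treat three or more times.

Horn's problem asks which triples can be the spectra of two Hermitian matrices and their sum. The analogous question for \eqref{eq:triple} has a short answer.

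\begin{cor}\label{cor:horn}
The law of $(\mu_i,\nu_i,\lambda_i)_{i\le K}$ has the same null sets as Lebesgue measure on
\[
\mathcal H_K=\{(x,y,z)\in\R^{3K}:\ x,y,z\text{ are weakly decreasing, and }z_i\ge x_i+y_i\text{ for all }i\}.
\]
\end{cor}

The proof of the theorem starts from a last passage array cut into four blocks at the intermediate point. We move its weights toward that point with the crystal operators of \cite{DK05,vL06}. After this, the top $K$ lines depend on the two off-diagonal blocks only through their $K\times K$ corners, which are $W$ and $W'$. The inequalities \eqref{eq:adm} are a continuous form of Zelevinsky's pictures \cite{Zel81}.

The main step is to integrate out everything outside the corners. We use a partial version of the cancellation in the proofs of the Littlewood--Richardson rule in \cite{Lit95,Ste02}. It removes just enough inequalities for the rest to be integrated exactly. One of the integrations is the following variant of the branching rule for alternants.

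For $\rho\in\mathbb C^n$ with $n\ge K$, and $\xi=(\xi_0,\ldots,\xi_k)$, define the $n\times K$ matrix
\begin{equation}\label{eq:F}
F(\rho;\xi)=\Big[e^{-\rho_m\xi_j}\prod_{l=1}^{j}(\rho_m-\rho_l)\Big]_{1\le m\le n,\ 0\le j\le k}.
\end{equation}

\begin{lm}\label{lm:arms}
Let $N\ge K$, let $\rho_1,\ldots,\rho_N$ be distinct, and let $\xi_k\ge\cdots\ge\xi_0\ge x_{K+1}\ge\cdots\ge x_N$. Set $x_K^j=\xi_j$, and $x_i^0=x_i$ for $i>K$. Then
\begin{equation}\label{eq:arms}
\int\prod_{j=1}^k e^{\rho_j\sum_{i>K}(x_i^j-x_i^{j-1})}\det\big[e^{-\rho_mx_i^k}\big]_{m,i=K}^N
=\pm\frac{\prod_{j\le k}e^{\rho_j\xi_{j-1}}}{\prod_{j\le k}\prod_{m>j}(\rho_m-\rho_j)}
\det\Big[F(\rho;\xi)\ \Big|\ \big(e^{-\rho_mx_i}\big)_{i>K}\Big].
\end{equation}
The integral is over $x_i^j\in[x_i^{j-1},x_{i-1}^{j-1}]$ for $K<i\le N$ and $1\le j\le k$. The sign depends only on $N$ and $K$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:arms}]
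For $0\le l\le k$, let $D_l$ be the determinant with rows $m=l+1,\ldots,N$ and with two kinds of columns:
\[
e^{-\rho_m\xi_j}\prod_{t=l+1}^j(\rho_m-\rho_t)\quad(l<j\le k),\qquad\qquad e^{-\rho_mx_i^l}\quad(K\le i\le N).
\]
Up to sign, $D_k$ and $D_0$ are the two determinants in \eqref{eq:arms}.

In $D_{l-1}$, multiply column $i$ of the second kind by $e^{\rho_lx_i^{l-1}}$. Row $l$ then has zeros in the columns of the first kind and ones in the others. Subtract consecutive columns of the second kind and expand along row $l$. The differences are
\[
(\rho_m-\rho_l)\int_{x_i^{l-1}}^{x_{i-1}^{l-1}}e^{-(\rho_m-\rho_l)x_i^l}\,\rd x_i^l,\qquad i>K.
\]
Each remaining row now has the factor $\rho_m-\rho_l$. Once it is removed, the column $j=l$ of the first kind is the column $i=K$ of $D_l$. Hence
\[
e^{\rho_l\sum_{i\ge K}x_i^{l-1}}D_{l-1}
=\pm\prod_{m>l}(\rho_m-\rho_l)\int e^{\rho_l\sum_{i>K}x_i^l}D_l\prod_{i>K}\rd x_i^l .
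\]
Applying this for $l=k,\ldots,1$ proves the lemma.
\end{proof}

In Section \ref{sec:formula} we define $p_K$ and state its analogue for last passage percolation, Proposition \ref{prop:finite}. From that proposition we derive Theorem \ref{thm:main} and Corollary \ref{cor:horn}. Section \ref{sec:reduction} contains the combinatorial part of the proof of the proposition, and Section \ref{sec:evaluation} completes it.

\section{Contour integral formula for the two-time distribution}\label{sec:formula}

We give the formula in Section \ref{sec:def} and its finite version in Section \ref{sec:lpp}. The last two subsections prove the results stated in the introduction.

\subsection{Definition of the density}\label{sec:def}

Put $(\tilde\alpha_1,\tilde\tau_1)=(\alpha_1,\tau_1)$ and $(\tilde\alpha_2,\tilde\tau_2)=(\alpha_2-\alpha_1,\tau_2-\tau_1)$. Let
\begin{equation}\label{eq:f}
f_i(w)=e^{\frac13\tilde\tau_iw^3+\tilde\alpha_iw^2},\qquad i=1,2.
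\end{equation}
Choose $\gamma>\max(1,|\tilde\alpha_1|/\tilde\tau_1,|\tilde\alpha_2|/\tilde\tau_2)$. For $0\le t\le K$, let $\gamma_t=\gamma+t$ and let $\Gamma_t=\gamma_t+\ri\R$, oriented upward. For two vectors of equal length, write
\[
\rC(U;U')=\det\Big[\frac1{u_i+u'_j}\Big]=\frac{\prod_{i<j}(u_j-u_i)(u'_j-u'_i)}{\prod_{i,j}(u_i+u'_j)} .
\]

The terms of the series are indexed by $\bn=(b,b',n_1,n_2)$, where $b,b'\ge K$ and $n_1,n_2\ge\max(b,b')$. The integration variables are $U,U'\in\mathbb C^{n_1}$ and $V,V'\in\mathbb C^{n_2}$. We call $u_m,v_m$ \emph{exchanged} if $m\le b$, and we call $u'_m,v'_m$ exchanged if $m\le b'$. All other variables are \emph{direct}. Write $\bar m=\min(m,K)$. An exchanged variable with index $m$ runs over $\Gamma_{\bar m}$, and a direct variable runs over $\Gamma_0$.

With the notation \eqref{eq:sums}, set
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho&=(-v_1,\ldots,-v_b,u_{b+1},\ldots,u_{n_1}),&\qquad \xi&=(x_K^0,\ldots,x_K^k),\\
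\sigma&=(-u_1,\ldots,-u_b,v_{b+1},\ldots,v_{n_2}),& \eta&=(y_K^0,\ldots,y_K^k),
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:A}
\sA=\Big(\sum_{m=K}^b(u_m+v_m)\Big)
\frac{\prod_{i,j\le b,\ \min(i,j)\le k}(u_i+v_j)}{\prod_{l\le k}\prod_{l<m\le b}(u_l-u_m)(v_l-v_m)}
\prod_{m=1}^b e^{-u_mh_{\bar mK}-v_mh_{K\bar m}} .
\end{equation}
Define $\rho',\sigma',\xi',\eta',\sA'$ in the same way, with $(U',V',b',W')$ in place of $(U,V,b,W)$. Finally, let
\begin{equation}\label{eq:B}
\sB_x=\det\begin{pmatrix}\Big[-\dfrac{e^{-(\rho_m+\rho'_l)x_K}}{\rho_m+\rho'_l}\Big]_{m,l}&F(\rho;\xi)\\[3mm] F(\rho';\xi')^{\mathsf T}&0\end{pmatrix},\quad
\sB_y=\det\begin{pmatrix}\Big[-\dfrac{e^{-(\sigma_m+\sigma'_l)y_K}}{\sigma_m+\sigma'_l}\Big]_{m,l}&F(\sigma;\eta)\\[3mm] F(\sigma';\eta')^{\mathsf T}&0\end{pmatrix}.
\end{equation}

\begin{defn}\label{def:p}
The function $p_K=p_K(x,y,W,W')$ is
\begin{equation}\label{eq:p}
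p_K=\sum_{\bn}\frac{(-1)^{b+b'}\ \cP_{\bn}}{\big((b-k)!\,(b'-k)!\big)^2\prod_{i=1}^2(n_i-b)!\,(n_i-b')!},
\end{equation}
where
\begin{equation}\label{eq:P}
\cP_{\bn}=\int \sA\,\sA'\,\sB_x\,\sB_y\ \rC(U;U')\,\rC(V;V')
\prod_{m=1}^{n_1}\frac{f_1(u_m)}{f_1(-u'_m)}\frac{\rd u_m\,\rd u'_m}{(2\pi\ri)^2}
\prod_{m=1}^{n_2}\frac{f_2(v'_m)}{f_2(-v_m)}\frac{\rd v_m\,\rd v'_m}{(2\pi\ri)^2}.
\end{equation}
\end{defn}

We refer to $f_1(u_m)$, $1/f_1(-u'_m)$, $f_2(v'_m)$ and $1/f_2(-v_m)$ as the \emph{weights} of the variables.

When $K=1$, all four arguments are numbers and $\Lambda=x+y+\max(W,W')$. In this case
\[
\sB_x=(-1)^{n_1}\,S\,e^{-xS}\,\rC(\rho;\rho'),\qquad S=\sum_m(\rho_m+\rho'_m),
\]
and similarly for $\sB_y$. So the integrand is built from Cauchy determinants, as in \cite{Liu22,LO25}. Integrating the first term of \eqref{eq:p} over $W,W'\ge0$ gives the product of the intensities of the point processes $\mu$ and $\nu$ at $x$ and $y$.

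The next lemma shows that \eqref{eq:p} converges and defines an entire function.

\begin{lm}\label{lm:bound}
Suppose that each contour in \eqref{eq:P} is a vertical line or a circle in $\{\Re w\ge1\}$. Suppose also that on the contours all linear factors in the denominators have modulus at least $1$, and all weights are bounded by $Ce^{-\delta|w|^2}$. Then
\[
|\cP_{\bn}|\le C'e^{-cn^{3/2}},\qquad n=\max(n_1,n_2),
\]
for complex $(x,y,W,W')$ in a bounded set. The positive constants $C',c$ depend only on $C,\delta,K$ and this set.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:bound}]
Let $M$ be the largest modulus of a variable. Expanding the determinants gives
\[
|\sA\sA'\sB_x\sB_y|\le (C_1nM)^{C_1n}\prod_we^{C_1|w|}\le(C_2n)^{C_2n}\prod_we^{C_2|w|},
\]
where the products run over all variables. Write $1/(u+u')=\int_0^\infty e^{-ut}e^{-u't}\rd t$. Andr\'eief's identity and the Cauchy--Schwarz inequality give $|\rC(U;U')|^2\le\rC(U;\bar U)\rC(U';\bar U')$. Moreover,
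\[
\rC(U;\bar U)=\prod_i\frac1{2\Re u_i}\prod_{i<j}\Big(1-\frac{4\Re u_i\Re u_j}{|u_i+\bar u_j|^2}\Big)\le1 .
\]
Say $n=n_1$, and take $n$ large. If at least half of the $u_i$ satisfy $|u_i|\le n^{1/4}$, the last product is at most $e^{-c_1n^{3/2}}$. Otherwise $\prod_ie^{-\delta|u_i|^2/2}\le e^{-\delta n^{3/2}/4}$. The other half of the Gaussian decay makes each variable integrable, with a bounded integral. Thus $|\cP_{\bn}|\le(C_3n)^{C_3n}e^{-c_2n^{3/2}}$.
\end{proof}

\subsection{Formula for exponential last passage percolation}\label{sec:lpp}

Consider a square array of nonnegative numbers. A \emph{chain} is a set of cells that is weakly increasing in both coordinates. The \emph{shape} of the array is the sequence whose $l$th partial sum is the largest total weight of $l$ disjoint chains. By Greene's theorem \cite{Gre74} this is the RSK shape. As is standard, the maximum is attained by disjoint up-right lattice paths from the lowest $l$ cells of the first column to the highest $l$ cells of the last column.

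Divide a $2N\times2N$ array into four $N\times N$ blocks SW, NW, SE and NE. Assign rates in $(0,\infty]$ as follows:
\[
\text{left columns } r_1,\ldots,r_N,\quad \text{lower rows } r'_1,\ldots,r'_N,\quad
\text{upper rows } s_1,\ldots,s_N,\quad \text{right columns } s'_1,\ldots,s'_N.
\]
The entries are independent and exponential. The rate of an entry is the sum of the rates of its row and its column, and an infinite rate gives a zero entry. In this model $\mu$, $\nu$ and $\lambda$ denote the shapes of SW, of NE and of the whole array.

\begin{prop}\label{prop:finite}
Assume that each of the four families contains at least $K$ finite rates. In Definition \ref{def:p}, take
\begin{equation}\label{eq:ffinite}
f_1(w)=\prod_{i=1}^N\frac{1+w/r'_i}{1-w/r_i},\qquad f_2(w)=\prod_{i=1}^N\frac{1+w/s_i}{1-w/s'_i}.
\end{equation}
Take the upward contours $\Gamma_t=\gamma_t+e^{\pm\pi\ri/3}[0,\infty)$, where $0<\gamma_0<\cdots<\gamma_K$ are smaller than all the rates. Then $p_K\mathbf 1_{x_K>0,\,y_K>0}$ is a probability density on $\cC_K$, and \eqref{eq:main} holds with this density. If $d$ rows have finite rates, then $\cP_{\bn}=0$ on $\cC_K\cap\{x_K,y_K>0\}$ unless $n_1,n_2\le2d$.
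\end{prop}

\subsection{Proof of Theorem \ref{thm:main} using Proposition \ref{prop:finite}}

Write $\Psi=(x,y,\Lambda):\cC_K\to\R^{3K}$. The following observation lets us pass to limits without tail estimates.

\begin{lm}\label{lm:limit}
Let $p^{(m)}$ be probability densities on $\cC_K$ whose images under $\Psi$ converge weakly to a probability measure $P$. Let $O$ be an open set with $P(O)=1$. If $p^{(m)}\to p$ locally uniformly on $\Psi^{-1}(O)$, then $p\mathbf 1_{\Psi^{-1}(O)}$ is a probability density with image $P$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:limit}]
On $\cC_K$ we have $0\le W_{ij}\le h_{ij}-x_i-y_j\le\Lambda_1-x_i-y_j$, and the same holds for $W'$. So $\Psi$ is proper. For a continuous function $\phi$ with compact support in $O$, it follows that $\int\phi(\Psi)\,p=\lim\int\phi(\Psi)\,p^{(m)}=\int\phi\,\rd P$. Since $p\ge0$, this proves the lemma.
\end{proof}

We use the convergence theorem of \cite{DZ} in the following form. Let $\theta^3$ be a large integer, and put
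\[
d_1=\lfloor\tau_1\theta^3\rfloor,\qquad d_2=\lfloor\tau_2\theta^3\rfloor-d_1,\qquad T_i=\tilde\tau_i\theta+2\tilde\alpha_i .
\]
Consider last passage percolation across $d_1+d_2$ independent standard Brownian motions on $[0,T_1+T_2]$. Take the shapes of the first $d_1$ motions on $[0,T_1]$, of the other $d_2$ motions on $[T_1,T_1+T_2]$, and of the whole system. Let $c_i^\theta=T_i\theta+d_i/\theta$, which equals $2\tilde\tau_i\theta^2+2\tilde\alpha_i\theta+o(1)$. Subtract $c_1^\theta$, $c_2^\theta$ and $c_1^\theta+c_2^\theta$ from the parts of the three shapes. Then their first $K$ parts converge jointly in law to \eqref{eq:triple} as $\theta\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Proposition \ref{prop:finite}, give the rate $\theta$ to $d_1$ lower rows and $d_2$ upper rows. Give the rate $R$ to $m_1$ left columns and $m_2$ right columns, where $m_i=\lfloor R^2T_i\rfloor$. All other rates are infinite.

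Let $c_i=m_i/R+d_i/\theta$. Adding $c_1$ to every $x_i$ and $c_2$ to every $y_i$ preserves $\cC_K$ and adds $c_1+c_2$ to every $\Lambda_i$. By \eqref{eq:A} and \eqref{eq:B}, it changes \eqref{eq:P} by multiplying $f_i(w)$ by $e^{-c_iw}$. So the centered shapes are described, on $\{x_K>-c_1,\ y_K>-c_2\}$, by the functions
\[
f_i^{R,\theta}(w)=(1+w/\theta)^{d_i}(1-w/R)^{-m_i}e^{-c_iw}.
\]

\emph{The limit $R\to\infty$.} The number of nonzero terms is bounded independently of $R$. Take $\gamma_t=\gamma+t$. Close the contours of $U'$ and $V$ into clockwise circles with center $\theta$ through $\gamma_t$. This is allowed by the exponential decay noted at the end of Section \ref{sec:evaluation}. For large $R$, open the contours of $U$ and $V'$ into the lines $\gamma_t+\ri\R$, using $f_i^{R,\theta}(w)=O(|w|^{d_i-m_i})$ in the right half plane before centering. A difference of two variables occurs in a denominator only if both belong to $(U,V')$ or both belong to $(U',V)$. Hence no pole is crossed if the contours keep their order.

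Locally uniformly,
\[
f_i^{R,\theta}(w)\to f_i^\theta(w):=(1+w/\theta)^{d_i}e^{-d_iw/\theta+T_iw^2/2}.
\]
On the vertical lines, $|f_i^{R,\theta}(w)|\le C_M|w|^{-M}$ for every $M$ and all large $R$. This follows from Bernoulli's inequality $(1+a^2/R^2)^{m_i/2}\ge(1+m_ia^2/(MR^2))^{M/2}$. So the series converges, locally uniformly on $\cC_K$, to the series with the functions $f_i^\theta$.

The nonzero entries have mean and standard deviation $1/(R+\theta)$, and $c_i-m_i/(R+\theta)\to c_i^\theta$. By Donsker's theorem, as in \cite{GW91}, the centered shapes converge to the centered Brownian shapes above. By Lemma \ref{lm:limit}, formula \eqref{eq:main} holds for the latter, with the functions $f_i^\theta$.

\emph{The limit $\theta\to\infty$.} Taylor expansion gives $f_i^\theta\to f_i$ locally uniformly, and the circles converge locally to the lines $\Gamma_t$. We check the Gaussian bound in Lemma \ref{lm:bound}. On a line,
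\[
\log\frac{|f_i^\theta(\gamma_t+\ri a)|}{f_i^\theta(\gamma_t)}
\le\frac{a^2}2\Big(\frac{d_i}{(\theta+\gamma_t)^2}-T_i\Big)
=-\big(\tilde\tau_i\gamma_t+\tilde\alpha_i+o(1)\big)a^2 .
\]
On a circle, $|1-w/\theta|$ is constant. With $a=|w-\gamma_t|$ we have
\[
\Re w-\gamma_t=\frac{a^2}{2(\theta-\gamma_t)},\qquad \Re w^2-\gamma_t^2\ge2\gamma_t(\Re w-\gamma_t)-a^2 .
\]
Since $T_i=d_i/\theta^2+2\tilde\alpha_i+o(1)$, this gives
\[
\log\frac{f_i^\theta(-\gamma_t)}{|f_i^\theta(-w)|}
\le-\frac{d_i\gamma_t\,a^2}{\theta^2(\theta-\gamma_t)}+\big(|\tilde\alpha_i|+o(1)\big)|w^2-\gamma_t^2| .
\]
As $\tilde\tau_i\gamma>|\tilde\alpha_i|$, all weights are bounded by $Ce^{-\delta|w|^2}$, uniformly for large $\theta$. By Lemma \ref{lm:bound} and dominated convergence, the series converges to $p_K$ locally uniformly. Lemma \ref{lm:limit} and the theorem of \cite{DZ} now give \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:horn}}

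The function $p_K$ is entire and not identically zero, so it is positive almost everywhere on $\cC_K$. We first show that $\Psi(\cC_K)=\mathcal H_K$.

By \eqref{eq:main}, $\Lambda$ is weakly decreasing almost everywhere, and hence everywhere by continuity. Take an optimal pair $(I,J)$ in \eqref{eq:Lambda} for $l-1$, and add $l$ to both sets. The new path can use the cells with $\max(i,j)=l$. Therefore $\Lambda_l\ge x_l+y_l$.

Conversely, let $(x,y,z)\in\mathcal H_K$. There are weakly decreasing vectors $\hat x\ge x$ and $\hat y\ge y$ with $\hat x+\hat y=z$. Indeed, once $(\hat x_i,\hat y_i)$ is chosen, we can take $(\hat x_{i+1},\hat y_{i+1})$ on the segment joining it to $(x_{i+1},y_{i+1})$. With $x_l=+\infty$ for $l\le0$, put
\[
W^1_{ij}=\min(\hat x_i,x_{i-j})-\min(\hat x_i,x_{i-j+1}).
\]
Then $x_i^j=\min(\hat x_i,x_{i-j})$. Also $W^1_{ij}=0$ for $j>i$, and $W^1_{i+1,j+1}\le W^1_{ij}$. So $W^1$ is admissible for $(x,0)$ and has $h_{ii}=\hat x_i$. The transposed construction gives a matrix $W^2$ that is admissible for $(0,y)$ and has $h_{ii}=\hat y_i$. Take $W=W^1+W^2$ and $W'=0$. The maximum in \eqref{eq:Lambda} is then $\sum_{i,j\le l}W_{ij}$, so $\Lambda_i=h_{ii}=z_i$.

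The cone $\cC_K$ is a finite union of full-dimensional polyhedra on which $\Psi$ is linear. Each of these linear maps has rank $3K$. This is because the $l$th maximum in \eqref{eq:Lambda} uses an entry with $\max(i,j)=l$ and no entry with a larger index. A surjective linear map sends Lebesgue measure on a polyhedron to a measure equivalent to Lebesgue measure on its image. The corollary follows.\qed

\section{Reduction to two admissible matrices}\label{sec:reduction}

Until the last proof of Section \ref{sec:evaluation}, we assume that the rates are finite and are distinct within each family. In this section $x,y$ have length $N$, the matrices $W,W'$ have size $N\times N$, and \eqref{eq:sums}--\eqref{eq:Lambda} are used with $N$ in place of $K$. Define
\begin{equation}\label{eq:Z}
Z_{r,s}(x,y,W)=\prod_{i,j=1}^N(r_i+s_j)\ \det\big[e^{-r_mx_i^N}\big]_{m,i=1}^N\ \det\big[e^{-s_my_j^N}\big]_{m,j=1}^N .
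\end{equation}

We prove three lemmas about $Z_{r,s}$. Each is obtained from an identity for integer arrays, with parameters $\sa_m=e^{-\epsilon r_m}$ and $\sbb_m=e^{-\epsilon s_m}$, by multiplying the entries by $\epsilon$ and letting $\epsilon\to0$. The sums are Riemann sums over polyhedra with exponentially decaying summands, so they converge to the corresponding integrals. We write $S_\kappa(\sa)=\det[\sa_m^{\kappa_i+N-i}]/\prod_{i<j}(\sa_i-\sa_j)$ for the Schur polynomial.

\subsection{Extremal arrays}

Consider two adjacent columns of an array of nonnegative integers. Let their entries, from bottom to top, be $a_1,a_2,\ldots$ on the left and $a'_1,a'_2,\ldots$ on the right. Put
\[
D(t)=\sum_{l\le t}a_l-\sum_{l<t}a'_l,\qquad \varepsilon=\max_tD(t),\qquad \varphi=\varepsilon+\sum_l(a'_l-a_l).
\]
If $\varepsilon>0$, the operator $\mathsf e$ moves one unit to the right in the first row where $D$ is maximal. If $\varphi>0$, its inverse $\mathsf e^{-1}$ moves one unit to the left in the last such row. Operators on adjacent rows are defined by transposition. Under RSK these are the usual crystal operators on the two tableaux. We use the following known facts \cite{DK05,vL06}.
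\begin{itemize}
\item[(C1)] The operators preserve the shape. Row operators and column operators commute, and they preserve each other's numbers $\varepsilon$ and $\varphi$.
\item[(C2)] Consider the operators within $N$ consecutive columns. Each orbit contains exactly one array with all $\varepsilon=0$, and exactly one with all $\varphi=0$. Let $\kappa$ be the shape of these columns. It is the list of column sums of the first array from right to left, and of the second from left to right. The generating function of the column sums over the orbit is $S_\kappa$. The same holds for rows.
\item[(C3)] A square array with $\varepsilon=0$ for all adjacent rows and columns is determined by its shape.
\end{itemize}

We apply only the operators within the left columns, within the right columns, within the lower rows and within the upper rows. By its definition, an operator that changes a block acts on it as the corresponding operator of that block. So all these operators preserve $\mu$, $\nu$ and $\lambda$. Each orbit contains one \emph{extremal} array, which has $\varepsilon=0$ within the left columns and the lower rows, and $\varphi=0$ within the right columns and the upper rows.

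Number the rows and columns of each group outward from the center. By (C3), the SW block of an extremal array with $\mu=x$ has the entries
\begin{equation}\label{eq:hankel}
x_{i+i'-1}-x_{i+i'}\qquad\text{in column $i$ and row $i'$},
\end{equation}
where $x_l=0$ for $l>N$. Indeed, this block has all $\varepsilon=0$ and has column sums $x_i$. The NE block is given by $\nu=y$ in the same way.

Let $W_{ij}$ be the entry of NW in column $i$ and row $j$. Let $W'_{ij}$ be the entry of SE in row $i$ and column $j$. The remaining extremality conditions are exactly \eqref{eq:adm} for $W$ and $W'$. The left column sums are $x_i^N$ and the upper row sums are $y_j^N$. The lower row sums and right column sums are the same expressions formed with $W'$.

\begin{lm}\label{lm:law}
The function
\begin{equation}\label{eq:law}
\frac{Z_{r,s}(x,y,W)\,Z_{r',s'}(x,y,W')}{\rC(r;r')\,\rC(s;s')}\ \mathbf 1_{x_N>0,\,y_N>0}
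\end{equation}
is a probability density on $\cC_N$. Its image under $(x,y,\Lambda)$ is the law of $(\mu_i,\nu_i,\lambda_i)_{i\le N}$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:law}]
Replace each exponential entry of rate $q$ by a geometric entry with parameter $e^{-\epsilon q}$. By (C1) and (C2), the probability of an orbit is $\prod(1-e^{-\epsilon q})$ times four Schur polynomials, indexed by the four lists of sums above. As $\epsilon\to0$ this gives \eqref{eq:law}. It remains to show that an extremal array satisfies $\lambda_l=\Lambda_l$ for $l\le N$.

Take $l$ optimal lattice paths. Each of them passes through exactly one of NW and SE. Let $I,J$ be the sets of indices at which paths enter and leave NW, and let $I',J'$ be those for SE. The entry \eqref{eq:hankel} depends only on the diagonal $t=i+i'-1$. A path that leaves SW at index $i$ visits each of the diagonals $N,N-1,\ldots,i$ once, so it collects $x_i$. The same applies to NE. Writing $x_I=\sum_{i\in I}x_i$, the total weight is therefore at most
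\begin{equation}\label{eq:upper}
\big(x_I+W[I\to J]+y_J\big)+\big(x_{I'}+W'[I'\to J']+y_{J'}\big).
\end{equation}

Suppose that $i\in I$, $i\ge2$ and $i-1\notin I$. The path from $(i,1)$ stays in column $i$ up to some row $j$ and then steps to $(i-1,j)$. No other path visits column $i-1$ below row $j$, so we may start this path at $(i-1,1)$ instead. The first bracket then increases by at least $x_{i-1}^{j-1}-x_i^j\ge0$. Thus \eqref{eq:upper} does not decrease when an index in $I$ is lowered. The same is true for $J,I',J'$.

Diagonal $t$ has only $t$ cells. Hence the $t$th smallest element of the multiset $I\sqcup I'$ is at least $t$. Lower it to $t$ for $t=1,2,\ldots$, and do the same for $J\sqcup J'$. We obtain complementary subsets of $\{1,\ldots,l\}$. So $\lambda_1+\cdots+\lambda_l$ is at most the right side of \eqref{eq:Lambda}.

Conversely, let $I\subset\{1,\ldots,l\}$. Run $l$ chains up the columns $1,\ldots,l$ of SW until they fill diagonal $l$. Suppose that diagonal $t$ is full. If $t\in I$, let the chain in column $t$ leave upward and move the others up by one cell. If $t\notin I$, let the chain in row $t$ leave to the right and move the others right by one cell. In both cases diagonal $t-1$ is now full. Doing the same in NE realizes every term of \eqref{eq:Lambda}.
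\end{proof}

The numbers $\Lambda_1,\ldots,\Lambda_K$ depend only on $(x_i,y_i)_{i\le K}$ and on the corners $(W_{ij},W'_{ij})_{i,j\le K}$. Our task is therefore to show that the marginal of \eqref{eq:law} in these variables is $p_K$.

\subsection{Two integrals over admissible matrices}

\begin{lm}\label{lm:KM}
Let $x,y$ be strictly decreasing and positive, and let $c>x_1+y_1$. Then
\begin{equation}\label{eq:KM}
\int_{W\text{ admissible},\ h_{11}\le c}Z_{r,s}(x,y,W)\,\rd W
=\det\begin{pmatrix}\big[e^{-r_mx_i}\big]&\big[e^{-r_m(c-y_j)}\big]\\[1mm] \big[e^{-s_m(c-x_i)}\big]&\big[e^{-s_my_j}\big]\end{pmatrix}.
\end{equation}
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:KM}]
Let $x,y$ be partitions and let $c\ge x_1+y_1$ be an integer. Consider the arrays that are extremal in both groups of rows and have $\mu=x$ and $\lambda_1\le c$, with SE equal to zero and NE equal to the extremal block of shape $y$. Give such an array the weight $S_\kappa(\sbb)\prod_m\sa_m^{\text{(sum of left column $m$)}}$, where $\kappa$ lists the upper row sums. We compute the total weight in two ways.

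By (C1), this set of arrays is stable under the left column operators. Its extremal members have $\lambda_1=h_{11}$. By (C2), the total weight is
\[
\sum_{W\text{ admissible},\ h_{11}\le c}S_{x^N}(\sa)S_{y^N}(\sbb).
\]

For $0\le t\le N$, let $\mu^t$ list the lower row sums over the $t$ leftmost columns. Let $\nu^t$ list the upper row sums over all the other columns. Extremality in the rows means that these partitions interlace:
\[
\emptyset=\mu^0\prec\cdots\prec\mu^N=x,\qquad \kappa=\nu^0\succ\cdots\succ\nu^N=y .
\]
By (C2) they are the shapes of the corresponding rectangles, so $\lambda_1=\max_{1\le t\le N}(\mu_1^t+\nu_1^{t-1})$. Hence $\lambda_1\le c$ holds exactly when the sequences
\[
\zeta^t=(c-\nu_N^t,\ldots,c-\nu_1^t,\mu_1^t,\ldots,\mu_N^t)
\]
are partitions with $\zeta^0\prec\cdots\prec\zeta^N$. Since $S_\kappa(\sbb)=\prod_m\sbb_m^c\,S_{\zeta^0}(\sbb^{-1})$, the branching rule shows that the total weight is $\prod_m\sbb_m^c\,S_{\zeta^N}(\sbb^{-1},\sa)$.

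Put $\tilde x_i=x_i+N-i$, $\tilde y_j=y_j+N-j$ and $\tilde c=c+2N-1$. Clearing the Vandermonde determinants gives
\[
\prod_{i,j}(1-\sa_i\sbb_j)\sum_W\det\big[\sa_m^{x_i^N+N-i}\big]\det\big[\sbb_m^{y_j^N+N-j}\big]
=\pm\det\begin{pmatrix}[\sa_m^{\tilde x_i}]&[\sa_m^{\tilde c-\tilde y_j}]\\ [\sbb_m^{\tilde c-\tilde x_i}]&[\sbb_m^{\tilde y_j}]\end{pmatrix}.
\]
The sign does not depend on $c$, and letting $c\to\infty$ shows that it is $+$. The limit $\epsilon\to0$ gives \eqref{eq:KM}.
\end{proof}

Lemma \ref{lm:KM} computes the marginal of a corner of size one. The next lemma reduces a corner of any size to this case.

\begin{lm}\label{lm:drop}
Fix $x$, $y$ and an admissible corner $(W_{ij})_{i,j\le K}$. Integrate $Z_{r,s}$ over all admissible extensions of the corner. For almost every choice of the fixed data with $x_N,y_N>0$, the integral is unchanged if we omit the conditions
\[
(\mathrm X_{ij})\text{ with }i<K<j,\qquad\text{and}\qquad(\mathrm Y_{ij})\text{ with }j<K<i .
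\]
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:drop}]
Let $x,y$ be partitions, and let $W$ range over all nonnegative integer matrices, viewed as the block NW. Let $\Phi(W)$ be a bounded function of the entries with $j\le K$, of the row sums, and of the numbers $\varepsilon$ of adjacent rows. We claim that for every $G\subset\{1,\ldots,N-1\}$, the sum
\begin{equation}\label{eq:signed}
\sum_W\Phi(W)\det\big[\sa_m^{x_i^N+N-i}\big]\ \mathbf 1\{(\mathrm X_{ij})\text{ for all }i\in G,\ j\le M\}
\end{equation}
is the same for $M=K$ and for $M=N$.

Start $N$ particles at the positions $x_i-i$ and move them by unit steps, in stages $j=1,\ldots,N$. In stage $j$ the particles move in the order $i=N,\ldots,1$, and particle $i$ makes $W_{ij}$ steps. The condition $(\mathrm X_{ij})$ says that particle $i+1$ stays strictly behind particle $i$ during stage $j$.

Suppose that $W$ is counted for $M=K$ but not for $M=N$. Then there is a first step at which particle $i+1$ reaches particle $i$ for some $i\in G$. This $i$ is unique, and the step occurs in a stage $j>K$. The gap between the two particles starts at $g_0\ge1$. Its minimum is $g_0-\varepsilon\le0$ and its final value is $g=g_0-\varepsilon+\varphi$, where $\varepsilon,\varphi$ refer to the columns $i+1$ and $i$ of $W$. Thus $-\varepsilon<g\le\varphi$, and we may apply $\mathsf e^{-g}$ to these columns.

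An application of $\mathsf e^{-1}$ changes the step after the last minimum of the gap. An application of $\mathsf e$ changes the step that first attains the minimum, and in each of our applications this minimum is negative. So no step up to and including the first collision is changed. The final gap becomes $-g$. Hence $W\mapsto\mathsf e^{-g}W$ is an involution that interchanges the final positions of two particles and reverses the sign of the determinant. It fixes the rows $j\le K$, and by (C1) it preserves $\Phi$. This proves the claim.

For fixed $j$, the conditions $(\mathrm Y_{ij})$, $1\le i\le N$, together are a condition on the row sums and on $\varepsilon$ for the rows $j,j+1$. We may therefore take $\Phi$ to be the product of a test function of the corner, the determinant in $\sbb$, and the indicator of all the conditions $(\mathrm Y_{ij})$. The claim with $G=\{1,\ldots,N-1\}$ removes all $(\mathrm X_{ij})$ with $j>K$. Now include in $\Phi$ the conditions $(\mathrm X_{ij})$ with $i<K$ and $j\le K$. The claim with $G=\{K,\ldots,N-1\}$ restores all $(\mathrm X_{ij})$ with $i\ge K$.

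The conditions $(\mathrm X_{ij})$ that remain are of two kinds. Those with $i<K$ involve only the corner. Those with $i\ge K$ are imposed for all $j$, so they are conditions on the numbers $\varepsilon$ of adjacent columns. Both kinds are allowed in the transposed claim. We can thus repeat the two steps with rows and columns interchanged, which removes $(\mathrm Y_{ij})$ for $j<K<i$. Finally, sum against a test function of $(x,y)$ and let $\epsilon\to0$.
\end{proof}

\section{Evaluation of the marginal density}\label{sec:evaluation}

In this section we prove Proposition \ref{prop:finite}. We first integrate out the entries outside one corner, in Lemma \ref{lm:side}. Next we integrate out $(x_i,y_i)_{i>K}$ and introduce contour integrals, in Lemma \ref{lm:tilde}. Lemma \ref{lm:cancel} then shows that the terms from the lower limits of integration cancel.

Let $\hat Z_{r,s}$ denote the integral in Lemma \ref{lm:drop}.

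\begin{lm}\label{lm:side}
With the notation \eqref{eq:rho} and \eqref{eq:A} for $n_1=n_2=N$, we have almost everywhere
\begin{multline}\label{eq:side}
\hat Z_{r,s}=\pm\sum_{b=K}^N\frac{(-1)^b}{((b-k)!\,(N-b)!)^2}\sum_{U,V}\sgn(U)\sgn(V)\ \sA\\
\times\det\big[F(\rho;\xi)\,\big|\,(e^{-\rho_mx_i})_{i>K}\big]\ \det\big[F(\sigma;\eta)\,\big|\,(e^{-\sigma_my_j})_{j>K}\big].
\end{multline}
Here $U$ and $V$ run over the permutations of $r$ and $s$. The overall sign depends only on $N$ and $K$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:side}]
Omit the conditions listed in Lemma \ref{lm:drop}. Integrate also over $W_{KK}$, subject to $h_{KK}\le c$; at the end we differentiate in $c$. Expand
\[
\det\big[e^{-r_mx_i^N}\big]=\frac1{(N-k)!}\sum_U\sgn(U)\prod_{i\le k}e^{-u_ix_i^N}\ \det\big[e^{-u_mx_i^N}\big]_{m,i=K}^N ,
\]
and expand the other determinant in \eqref{eq:Z} in the same way.

The block $(W_{ij})_{i,j\ge K}$ now ranges over the matrices that are admissible for $(x_i^k)_{i\ge K}$ and $(y_j^k)_{j\ge K}$ and satisfy $h_{KK}\le c$. Lemma \ref{lm:KM}, in size $N-k$, evaluates its integral. This uses up the factors $u_i+v_j$ with $i,j\ge K$.

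Apply the Laplace expansion along the first $N-k$ columns to the resulting determinant. Each term arises by interchanging $b-k$ rows of the upper half with $b-k$ rows of the lower half, for some $k\le b\le N$, and it has the sign $(-1)^{b-k}$. After the summation over $U$ and $V$, all $\binom{N-k}{b-k}^2$ choices of rows contribute equally. We may therefore replace the determinant, together with the factor $1/(N-k)!^2$, by
\[
\sum_{b=k}^N\frac{(-1)^{b-k}\,e^{-c\sum_{m=K}^b(u_m+v_m)}}{((b-k)!\,(N-b)!)^2}
\det\big[e^{-\rho_mx_i^k}\big]_{m,i=K}^N\ \det\big[e^{-\sigma_my_j^k}\big]_{m,j=K}^N .
\]

Consider the entries $W_{ij}$ with $i>K$ and $j\le k$. The only conditions left on them are $x_i^{j-1}\le x_i^j\le x_{i-1}^{j-1}$. They appear in the first determinant above and in the factors
\[
e^{-v_jy_j^N}=e^{-v_jy_j^K}\,e^{\rho_j\sum_{i>K}(x_i^j-x_i^{j-1})},\qquad j\le k .
\]
So their integral is given by Lemma \ref{lm:arms}. The exponentials combine to $e^{-v_j(y_j^K+x_K^{j-1})}=e^{-v_jh_{Kj}}$. The denominator in \eqref{eq:arms} is
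\[
\prod_{j\le k}\ \prod_{j<m\le b}(v_j-v_m)\prod_{m>b}(u_m+v_j),
\]
and its last product cancels against factors of \eqref{eq:Z}. The entries with $i\le k$ and $j>K$ are integrated in the same way.

Finally, differentiate at $c=h_{KK}$. The term $b=k$ disappears, and the other terms acquire the factor $-\sum_{m=K}^b(u_m+v_m)$. The scalar factors now form $\sA$.
\end{proof}

In the next two lemmas, $f_1,f_2$ are given by \eqref{eq:ffinite}. The contours $\Gamma_0,\ldots,\Gamma_K$ are nested clockwise loops in the right half plane that enclose all the rates, and $\Gamma_0$ is the outermost one. Define $\tilde\sB_x$ by adding $1/(\rho_m+\rho'_l)$ to each entry $(m,l)$ of the upper left block of $\sB_x$ with $m\le b$ or $l\le b'$. These entries then become entire functions. Define $\tilde\sB_y$ similarly.

\begin{lm}\label{lm:tilde}
On $\cC_K\cap\{x_K,y_K>0\}$, the marginal of \eqref{eq:law} is the series \eqref{eq:p} with $\tilde\sB_x\tilde\sB_y$ in place of $\sB_x\sB_y$.
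\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:tilde}]
Multiply \eqref{eq:side} by its analogue for $W'$. The two overall signs cancel. By the Laplace expansion and Andr\'eief's identity,
\[
\int_{x_K>x_{K+1}>\cdots>x_N>0}\det\big[F\,\big|\,e^{-\rho_mx_i}\big]\det\big[F'\,\big|\,e^{-\rho'_mx_i}\big]\prod_{i>K}\rd x_i
=(-1)^K\det\begin{pmatrix}\Big[\dfrac{1-e^{-(\rho_m+\rho'_l)x_K}}{\rho_m+\rho'_l}\Big]&F\\[3mm] F'^{\mathsf T}&0\end{pmatrix},
\]
where $F=F(\rho;\xi)$ and $F'=F(\rho';\xi')$. The $y$-integral has the same form, so the signs $(-1)^K$ cancel too.

The last matrix is the matrix of $\tilde\sB_x$ plus the Cauchy matrix $[1/(u_m+u'_l)]$, placed in the rows $m>b$ and the columns $l>b'$. Expand the determinant of this sum in minors. There are $\binom{N-b}{n_1-b}\binom{N-b'}{n_1-b'}$ Cauchy minors of size $N-n_1$. After the signed summation over $U$ and $U'$, each contributes as much as the one in the last rows and columns.

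We have $\sgn(U)\sgn(U')\,\rC(r;r')=\rC(U;U')$. The product formula for $\rC$ gives
\[
\frac{\rC(U_{>n_1};U'_{>n_1})}{\rC(U;U')}=\rC(U_{\le n_1};U'_{\le n_1})
\prod_{m\le n_1}\Big(\operatorname*{Res}_{w=u_m}f_1(w)\Big)\Big(\operatorname*{Res}_{w=u'_m}\frac1{f_1(-w)}\Big),
\]
where the subscripts select entries by their index. The summand no longer depends on the order of $U_{>n_1}$ and $U'_{>n_1}$. Summing over these orders leaves the coefficient
\[
\frac{(N-n_1)!^2}{(N-b)!\,(N-b')!}\binom{N-b}{n_1-b}\binom{N-b'}{n_1-b'}=\frac1{(n_1-b)!\,(n_1-b')!}.
\]
Treat $V$ and $V'$ in the same way. We obtain \eqref{eq:p}, with each integral replaced by the sum of its residues over tuples of distinct rates.

This sum equals the integral. Indeed, the poles of $\sA$ at $u_l=u_m$ are cancelled by $\tilde\sB_y$, which has two equal rows there. The other poles of $\sA$ and $\sA'$ cancel in the same way. So only the weights have poles inside the contours. The Cauchy determinants remove the tuples with a repeated rate.
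\end{proof}

\begin{lm}\label{lm:cancel}
The series in Lemma \ref{lm:tilde} does not change if $\tilde\sB_x\tilde\sB_y$ is replaced by $\sB_x\sB_y$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:cancel}]
Fix $b,b',n_2$, and write $n=n_1$. We show that $\tilde\sB_x$ can be replaced by $\sB_x$ in the sum over $n$, whether the other determinant is $\tilde\sB_y$ or $\sB_y$. By symmetry this is enough. We shall use the following observation.
\begin{itemize}
\item[$(*)$] If the weight of an exchanged variable $u_i$ or $u'_i$ is removed, its integral vanishes.
\end{itemize}
Indeed, such a variable does not occur in $\tilde\sB_x$ or $\sB_x$. The poles of $\sA$ and $\sA'$ are cancelled as before. Its other poles in the right half plane lie on $\Gamma_0$, outside its own contour.

\emph{The direct rows.} Remove the added terms from the rows $m>b$, one row at a time. The error is the integral in which row $m$ has the entries $1/(u_m-v'_l)$ for $l\le b'$ and zeros elsewhere. The variable $u_m$ occurs only in this row, in its weight and in $\rC(U;U')$. The integrand is $O(u_m^{-2})$, so the $u_m$-integral is the sum of the residues at the outer poles $u_m=-u'_l$.

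The residue at $-u'_l$ contains $f_1(-u'_l)$, which cancels the weight of $u'_l$. If $u'_l$ is exchanged, the result vanishes by $(*)$. If $u'_l$ is direct, it vanishes as well, because the rows with index at most $b$ are still entire and no pole is left inside $\Gamma_0$.

\emph{The exchanged rows.} Now remove the added terms from the rows $m\le b$, again one at a time. Write $v=v_m$. The added row is $L+L^*$, where
\[
L_l=\frac{\mathbf 1_{l>b'}}{u'_l-v},\qquad L^*_l=-\frac{\mathbf 1_{l\le b'}}{v+v'_l}\qquad(l\le n),
\]
and both vanish in the last $K$ columns. Let $E_n$ and $E_n^*$ be the $n$th terms of the series with row $m$ replaced by $L$ and by $L^*$, including the factor $1/((n-b)!\,(n-b')!)$. We claim that
\begin{equation}\label{eq:tele}
E_n=-E^*_{n-1},
\end{equation}
with the convention that $E_{n-1}^*=0$ when $n=\max(b,b')$.

Expand the determinant in $E_n$ along row $m$. By symmetry we get $n-b'$ times the term from column $n$, which has the sign $(-1)^{m+n}$. In this term $u'_n$ occurs only in its weight, in $1/(u'_n-v)$ and in the last column of $\rC(U;U')$. Taking the residue outside $\Gamma_0$ gives
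\[
\oint_{\Gamma_0}\frac1{f_1(-u')(u'-v)(u_i+u')}\frac{\rd u'}{2\pi\ri}=-\frac1{f_1(u_i)(u_i+v)} .
\]
Expand $\rC(U;U')$ along this column. The terms $i\le b$ vanish by $(*)$. The others give $n-b$ times the term $i=n$. In that term the weight of $u_n$ is cancelled, and we integrate the row of $u_n$ against $-1/(u_n+v)$. Its last $K$ entries give zero, and its entry in column $l<n$ gives
\[
\oint_{\Gamma_0}\frac1{u+v}\,\frac{e^{-(u+\rho'_l)x_K}}{u+\rho'_l}\frac{\rd u}{2\pi\ri}=L^*_l .
\]
This row is in position $n-1$ of the minor. Moving it to position $m$ produces the sign $(-1)^{n-1-m}$. The two signs multiply to $-1$, which proves \eqref{eq:tele}.

In $E_n^*$, a direct variable $u_i$ has only simple poles inside $\Gamma_0$, at $r_1,\ldots,r_N$ and $v'_1,\ldots,v'_{b'}$. Because of $\rC(U;U')$, two variables cannot use the same pole. So $E_n^*=0$ for $n-b>N+b'$. The same count shows that all the series in this proof are finite. By \eqref{eq:tele}, $\sum_n(E_n+E_n^*)=0$.
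\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
For distinct finite rates and closed contours, the formula follows from Lemmas \ref{lm:law}, \ref{lm:tilde} and \ref{lm:cancel}.

We next open the contours. Expand $\sB_x$ and $\sB_y$. In every term, a direct variable $u_m$ has the exponential factor $e^{-u_mx_K^j}$ for some $j\ge0$. An exchanged variable $u_m$ has the factor $e^{-u_m(h_{\bar mK}-y_K^j)}$ with $j<\bar m$, since the entries of \eqref{eq:F} vanish for $j\ge m$. On $\cC_K$ we have
\[
x_K^j\ge x_K,\qquad h_{\bar mK}-y_K^j\ge x_{\bar m}^K\ge x_K .
\]
The other variables behave in the same way. Thus each variable $w$ comes with the decay $e^{-\min(x_K,y_K)\Re w}$, and all other factors are rational. The loops can therefore be opened into the contours of the proposition.

On these contours, each $\cP_{\bn}$ is continuous in the rates on $(\gamma_K,\infty]$, locally uniformly on $\cC_K\cap\{x_K,y_K>0\}$.

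Suppose that $d_1$ lower rows and $d_2$ upper rows have finite rates, and that these rates are distinct. Close the contours of $U'$ and $V$, and count poles as in the last proof. The exchanged variables give $b'\le d_1$ and $b\le d_2$ for every nonzero term. The direct variables give $n_1-b'\le d_1+b$ and $n_2-b\le d_2+b'$. Hence $\cP_{\bn}=0$ unless $n_1,n_2\le2(d_1+d_2)$. By continuity the same holds for repeated rates.

Finally, approximate general rates by distinct finite ones. The series has a bounded number of terms, so it converges locally uniformly. The shapes converge in law, and in the limit $\mu_K,\nu_K>0$ almost surely. Lemma \ref{lm:limit}, with $O=\{x_K,y_K>0\}$, finishes the proof.
\end{proof}

\end{document}
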